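# On the worst-case error of the method of fixed relative distance for zero-group-velocity points in waveguides

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-group-velocity (ZGV) points of an $n\times n$ waveguide problem are approximated by eigenvalues of a $2n^2\times 2n^2$ pencil that depends on a small relative distance $\delta>0$. We show that this approximation can fail completely, however small $\delta$ is. For every $0<\delta\le 10^{-2}$ and $n\ge 54$, we construct matrices with the symmetry and definiteness properties of a lossless waveguide that have at least $2(n-53)$ nondegenerate ZGV points, while every wavenumber returned by the pencil is arbitrarily close to the imaginary axis or arbitrarily large. The worst-case relative error in the wavenumber is therefore exactly one. In contrast, for Hermitian problems with positive definite mass and leading matrices and for nonreal $\delta$ with $|\delta|<1$, this error is at most $Cn^5|\delta|^2/|\operatorname{Im}\delta|$. For small $\delta$ of fixed nonreal direction and large $n$, it can be as large as $c\min\{1,n|\delta|\}$. All results refer to exact arithmetic.

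## 1 Introduction

Discretizing the cross-section of an elastic waveguide leads to the quadratic eigenvalue problem

$$\big((\mathrm ik)^2L_2+\mathrm ikL_1+L_0+\omega^2M\big)u=0 \tag{1}$$

with $n\times n$ matrices. Its real solutions form the dispersion curves $\omega(k)$. A point where $\omega'(k)=0$ is a *zero-group-velocity (ZGV) point*.

Near a ZGV point, two close wavenumbers share a frequency. The *method of fixed relative distance* (MFRD) fixes a small $\delta$ and computes all $k$ such that $k$ and $(1+\delta)k$ share a frequency. Jarlebring, Kvaal and Michiels [3] introduced it for double eigenvalues of complex pencils. It was adapted to (1) in [4], where it is described as likely to find all ZGV points, and to bivariate pencils in [6]. Plestenjak, Kiefer and Gravenkamp [7] reduced each step of the eigensolver to a Sylvester equation. Their scanning algorithm takes all its starting values from the MFRD, and their experiments use $\delta=10^{-2}$ for sizes up to $n=1020$.

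The existing justification of the MFRD fixes the matrices and lets $\delta\to0$. In a computation, $\delta$ is chosen before anything is known about the ZGV points. We therefore ask which accuracy a given $\delta$ guarantees for all problems of size $n$. To our knowledge, neither a bound of this kind nor an obstruction to one was known. The closest classical analogue is the Grace–Heawood theorem [5], which relates equal values and critical points of a single polynomial.

We show that a prescribed real $\delta\in(0,10^{-2}]$ guarantees nothing once $n\ge54$. The failure lies in the spectrum of the pencil, so a better eigensolver or scanning strategy cannot remove it. For Hermitian problems, a nonreal $\delta$ gives a bound that depends only on $n$ and $\delta$, and a random real $\delta$ gives such a bound in probability. Complex parameters are natural in the setting of [3]. What is new here is that they change the worst case.

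Section 2 states the results, and Section 3 collects auxiliary lemmas. Section 4 contains the construction for real $\delta$. Section 5 proves the upper bounds, and Section 6 the lower bound for nonreal $\delta$. Sections 7 and 8 discuss generalizations and conclude. Two proofs from function theory are in the appendix.

## 2 Theory on ZGV points and the MFRD

We call (1) *Hermitian* if $L_2$ and $M$ are Hermitian positive definite and $L_0$ and $\mathrm iL_1$ are Hermitian. The values $\mu=\omega^2$ are then the eigenvalues of

$$H(k)=M^{-1/2}\big(k^2L_2-\mathrm ikL_1-L_0\big)M^{-1/2},\qquad H(\bar k)=H(k)^{\mathrm H}.$$

A *waveguide problem* is a Hermitian problem with real matrices such that $H(k)$ is positive definite for all real $k$.

By a ZGV point we mean a pair $(k_*,\mu_*)$ with $k_*>0$ such that $\mu_*$ is a simple eigenvalue of $H(k_*)$ and the branch through it satisfies $\mu'(k_*)=0$. It is *nondegenerate* if $\mu''(k_*)\ne0$. For $\mu_*>0$, these conditions are equivalent to the same conditions on $\omega$.

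Throughout, $0<|\delta|<1$, $\zeta=1+\delta$ and $N=2n^2$. The open disc with center $x$ and radius $r$ is $\mathbb D(x,r)$. The letter $C$ denotes absolute constants, which may change from line to line.

The MFRD pencil of [7] is $\Delta_1-\lambda\Delta_0$, where

$$\Delta_0=\begin{bmatrix}G_1&G_2\\G_2&0\end{bmatrix},\qquad \Delta_1=\begin{bmatrix}-G_0&0\\0&G_2\end{bmatrix},\qquad G_j=L_j\otimes M-\zeta^jM\otimes L_j .$$

Define

$$\Phi(k,k')=\det\big(H(k)\otimes I-I\otimes H(k')\big).$$

This polynomial has total degree $N$, and degree exactly $N$ in $k'$ for every $k$. It vanishes if and only if $H(k)$ and $H(k')$ have a common eigenvalue. We call $k\in\mathbb C$ a *candidate* if $\Phi(k,\zeta k)=0$.

Block elimination gives

$$\det(\Delta_1-\lambda\Delta_0)=\pm\det G_2\,\det(G_0+\lambda G_1+\lambda^2G_2).$$

So if $\Delta_0$ is nonsingular, the eigenvalues of the pencil are exactly the numbers $\lambda=\mathrm ik$ with $k$ a candidate. The matrix $\Delta_0$ is nonsingular if and only if $\zeta^2$ is not a ratio of two eigenvalues of $M^{-1}L_2$, and then $\Phi(k,\zeta k)$ has degree $N$. This always holds for nonreal $\delta$.

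We measure the error at a ZGV point by

$$\operatorname{err}(k_*,\delta)=\min\left\{\frac{|k-k_*|}{k_*}:\ k\text{ is a candidate}\right\}.$$

Let $\rho_n(\delta)$ be its supremum over all ZGV points of all waveguide problems of size $n$ with nonsingular $\Delta_0$. Since $k=0$ is always a candidate, $\operatorname{err}(k_*,\delta)\le1$. Our main result says that this trivial bound is sharp.

**Theorem 2.1.** *Let $0<\delta\le10^{-2}$, $n\ge54$ and $0<\varepsilon<1$. There is a waveguide problem of size $n$ with nonsingular $\Delta_0$ such that*

1. *it has at least $2(n-53)$ nondegenerate ZGV points with $(1+\delta)^{-n/2}<k_*<(1+\delta)^{n/2}$;*
2. *every eigenvalue $\lambda=\mathrm ik$ of $\Delta_1-\lambda\Delta_0$ satisfies $|\operatorname{Re}k|<\varepsilon$ or $|k|>1/\varepsilon$.*

*In particular, $\rho_n(\delta)=1$.*

Both properties persist under small perturbations within the class of waveguide problems. Off the real axis, the situation is different.

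**Theorem 2.2.** *There is an absolute constant $C_0$ such that, for every nonreal $\delta$ with $|\delta|<1$ and every ZGV point of a Hermitian problem of size $n$,*

$$\operatorname{err}(k_*,\delta)\le C_0\,n^5\,\frac{|\delta|^2}{|\operatorname{Im}\delta|}.$$

No norms, spectral gaps or curvatures enter this bound, and the ZGV point may be degenerate.

**Corollary 2.3.** *Fix a ZGV point of a Hermitian problem of size $n$, and draw $\delta$ uniformly from $(0,\delta_0]$, where $\delta_0\le10^{-2}$. For every $t>0$, the probability that $\operatorname{err}(k_*,\delta)>t$ is at most $Cn^7\delta_0/t$.*

Some dependence on $n$ in Theorem 2.2 is necessary.

**Theorem 2.4.** *For every $\gamma_0\in(0,1]$ there is an $n_0$ with the following property. If $n\ge n_0$, $0<|\delta|\le10^{-2}$ and $|\operatorname{Im}\delta|\ge\gamma_0|\delta|$, then*

$$\rho_n(\delta)\ge\tfrac1{1500}\min\{1,n|\delta|\}.$$

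## 3 Auxiliary results

### 3.1 Completion to a waveguide problem

Our examples start from $H(k)=A+k^2B$, where $B$ need not be positive definite. We define candidates and ZGV points for such $H$ as above.

**Lemma 3.1.** *Let $A,B$ be real symmetric $d\times d$ matrices, let $B$ have $\nu$ nonpositive eigenvalues, and let $n\ge d+\nu$. Suppose that $A+k^2B$ has no candidate in a compact set $K\subset\mathbb C$ and has $J$ distinct nondegenerate ZGV points. Then there is a waveguide problem of size $n$ with nonsingular $\Delta_0$, no candidate in $K$, and $J$ distinct nondegenerate ZGV points whose wavenumbers are arbitrarily close to the given ones.*

*Proof.* Consider more generally $H(k)=k^2B-\mathrm ikS+A$ with $S$ real skew-symmetric. For $g\in\mathbb R^d$ and $T>0$, the matrix

$$H_T(k)=\begin{bmatrix}H(k)+k^2gg^{\mathrm T}&\mathrm ikTg\\-\mathrm ikTg^{\mathrm T}&T^2+k^2\end{bmatrix}$$

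has the same form, with leading coefficient $(B+gg^{\mathrm T})\oplus1$. Taking a Schur complement gives

$$\det(H_T(k)-\mu I)=(T^2+k^2-\mu)\det\Big(H(k)-\mu I+\frac{k^2(k^2-\mu)}{T^2+k^2-\mu}\,gg^{\mathrm T}\Big).$$

Hence $T^{-2}\det(H_T(k)-\mu I)$ tends to $F(k,\mu)=\det(H(k)-\mu I)$ locally uniformly as $T\to\infty$. Nondegenerate ZGV points are real solutions of $F=F_k=0$ with Jacobian determinant $-F_\mu F_{kk}\ne0$, so they persist.

Uniformly for bounded $k$, $d$ eigenvalues of $H_T(k)$ tend to those of $H(k)$. By the trace, the remaining one is $T^2+(1+\|g\|^2)k^2+o(1)$. Its values at $k$ and $\zeta k$ differ for $k\in K$, because $0\notin K$ and $\zeta^2\ne1$. So $H_T$ has no candidate in $K$ when $T$ is large.

Apply this step $n-d$ times. While the leading coefficient has a nonpositive eigenvalue, take for $g$ a large multiple of a corresponding eigenvector. Afterwards take $g=0$. The result has size $n$ and a positive definite leading coefficient, with eigenvalues $b_i$.

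Now add $\tau k^2I$ with a small $\tau>0$ such that $b_i+\tau\ne\zeta^2(b_j+\tau)$ for all $i,j$. This makes $\Delta_0$ nonsingular and preserves the other properties. Finally, add a large multiple of $I$ and set $M=I$. ∎

### 3.2 Two lemmas from function theory

Estimates like the first one belong to Pommerenke's theory of linearly invariant families [8]. The second is a pointwise inequality of Remez type. Both are proved in the appendix.

**Lemma 3.2.** *Let $f$ be holomorphic on $\mathbb D(x,R)$, with no zero of $f'$, and let $f$ take each value at most $P$ times. Then $|f''(x)/f'(x)|\le CP/R$.*

**Lemma 3.3.** *Let $\varphi$ be continuous and subharmonic near $\overline{\mathbb D}(0,r)$, with $0\le\varphi\le Q$ on this disc. Suppose that $\{x\in(-r,r):\varphi(x)>0\}$ has measure at most $\Lambda$, where $0<100\Lambda\le r$. Then $\varphi(z)\le CQ\Lambda/r$ for $|z|\le3\Lambda$.*

## 4 ZGV points that the MFRD does not see

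The construction lets a slow backward wave cross a ladder of forward waves. The avoided crossings produce ZGV points, much as in the fluid-filled pipe of [1, 7]. We space the rungs by exactly the factor $1+\delta$. The MFRD equation then telescopes, and only the two ends of the ladder remain in it.

In this section, $p=1+\delta=e^\ell$ with $0<\ell\le10^{-2}$.

### 4.1 A rank-one modification

Let $\mathcal Z$ be a finite set of nonzero real numbers with weights $w_z>0$. Put $v=(\sqrt{w_z})_{z\in\mathcal Z}$ and

$$A(s)=vv^{\mathrm T}+s\operatorname{diag}(1/z)_{z\in\mathcal Z},\qquad f(x)=\sum_{z\in\mathcal Z}w_z\phi_z(x),\qquad \phi_z(x)=\frac1{1-x/z}.$$

**Lemma 4.1.**

*(a) If $s\in\mathbb C\setminus\{0\}$ and $A(s)$, $A(p^2s)$ have a common eigenvalue, then there is an $x\ne0$ such that*

$$px\notin\mathcal Z,\qquad x/p\notin\mathcal Z,\qquad f(px)=f(x/p),\qquad s=(x/p)f(x/p).$$

*(b) If $x>0$, $f(x)>0$ and $f'(x)=0\ne f''(x)$, then $f(x)$ is a simple eigenvalue of $A(s)$ at $s=xf(x)$, and its branch has a nondegenerate critical point there.*

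*(c) Let $-1$ be the only negative element of $\mathcal Z$. If $f'$ is negative somewhere between two consecutive positive poles, then it has exactly two zeros between them, both simple.*

*Proof.* For $s\ne0$, the numbers $s/z$ are distinct and all $w_z$ are nonzero. So no $s/z$ is an eigenvalue of $A(s)$, and the eigenvalues are the solutions of the secular equation [2]

$$\sum_z\frac{w_z}{\mu-s/z}=1. \tag{2}$$

For $\mu\ne0$, this reads $\mu=f(s/\mu)$. The value $\mu=0$ solves (2) only for $s=-\sum w_zz$, so it is not a common eigenvalue. Taking $x=ps/\mu$ proves (a).

For real $s$ and $\mu$, the left side of (2) has a negative $\mu$-derivative, so the eigenvalue in (b) is simple. Its branch is parametrized by $(s,\mu)=(xf(x),f(x))$, and $ds/dx=\sum w_z\phi_z(x)^2>0$. This proves (b).

For (c), put $\xi=1/(1+x)$. Then

$$(1+x)^2f'(x)=-w_{-1}+\sum_{z>0}\frac{w_zz}{((z+1)\xi-1)^2}.$$

Between consecutive poles, this is strictly convex in $\xi$ and tends to $+\infty$ at both ends. ∎

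### 4.2 Choice of the poles and weights

Let $m=n-4\ge50$. We write

$$y_j=p^j+p^{-j},\qquad\sigma_j=p^j-p^{-j},\qquad y=x+1/x,\qquad\nabla f(x)=f(px)-f(x/p).$$

The ladder consists of the poles $z_j=p^{2j-m-1}$, $j=1,\dots,m$. For a large number $Z$ and constants $c_0,c_1$ to be chosen, we take

$$f=\frac Z{\sigma_1}\big(\phi_Z+\phi_{1/Z}\big)+\frac{c_0}{\sigma_1}\phi_{-1}+\frac{c_1}{\sigma_m}\sum_{j=1}^m\phi_{z_j}. \tag{3}$$

As $Z\to\infty$, locally uniformly in $x\ne0$,

$$Z\big(\phi_Z(x)+\phi_{1/Z}(x)\big)=Z+x-1/x+o(1). \tag{4}$$

A direct computation gives

$$\nabla\phi_z=\phi_{z/p}-\phi_{zp}=\frac{\sigma_1}{x/z+z/x-y_1}.$$

The sum over the ladder therefore telescopes to $\phi_{p^{-m}}-\phi_{p^m}=\sigma_m/(y-y_m)$. With $Y=Z+1/Z$, we obtain $\nabla f(x)=\Gamma_Z(y)$, where

$$\Gamma_Z(y)=\frac{Z(Yy-2y_1)}{y^2-y_1Yy+Y^2+y_1^2-4}-\frac{c_0}{y+y_1}+\frac{c_1}{y-y_m}. \tag{5}$$

The first fraction tends to $y$ locally uniformly, and we define $\Gamma_\infty$ by replacing it with $y$.

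Put $a=y_{m-2}$. For large $Z\le\infty$, we determine $c_0$ and $c_1$ by

$$\Gamma_Z(a)=\Gamma_Z'(a)=0. \tag{6}$$

This is a real linear system whose matrix does not depend on $Z$. It is nonsingular, because a nontrivial combination of $1/(y+y_1)$ and $1/(y-y_m)$ has no finite double zero. So $c_0,c_1$ converge to their values at $Z=\infty$.

For $Z=\infty$, the numerator of $\Gamma_\infty$ is a monic cubic, and $\Gamma_\infty(y)=y+O(1/y)$. Hence

$$\Gamma_\infty(y)=\frac{(y-a)^2}{y-y_m}\,\kappa(y),\qquad\kappa(y)=\frac{y+b}{y+y_1},\qquad b=y_1+2a-y_m. \tag{7}$$

Since $y_m\le p^2a<2a$, we have $b>y_1>2$. The residues of (7) give the limiting values

$$c_0=\frac{(y_1+a)^2(b-y_1)}{y_1+y_m}>0,\qquad c_1=(y_m-a)^2\kappa(y_m)>0. \tag{8}$$

For large $Z$, all weights in (3) are thus positive, and Lemma 4.1 applies. The matrix $A(s)$ has size $m+3$.

### 4.3 Candidates and ZGV points

**Lemma 4.2.** *For large $Z$, the matrices $A(s)$ and $A(p^2s)$ have no common eigenvalue for any $s\in\mathbb C\setminus(-\infty,0]$.*

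*Proof.* The numerator of (5) has degree at most three. It has a double zero at $a$ by (6). By (7), it has a real zero $-b_Z$ that tends to $-b$. So $\Gamma_Z$ has no other zeros.

Suppose there is a common eigenvalue for some $s\neq0$, and take $x$ from Lemma 4.1(a). If $y=a$, then $x=p^{\pm(m-2)}$. Then $px=z_m$ or $x/p=z_1$, which is excluded.

Hence $y=-b_Z<-2$, and $x$ is real and negative. As $Z\to\infty$, the point $x/p$ stays away from $0$ and $\infty$. It also stays away from $-1$, because $b\ne y_1$. By (3) and (4), $f(x/p)=Z/\sigma_1+O(1)>0$. Therefore $s=(x/p)f(x/p)<0$. ∎

**Lemma 4.3.** *For large $Z$ and $25\le i\le m-25$, the derivative $f'$ has two simple zeros in $(z_i,z_{i+1})$. At these zeros, $f=Z/\sigma_1+O(1)$.*

*Proof.* Consider $x=p^{2i-m}\in(z_i,z_{i+1})$, for which $y=y_{m-2i}$. We have $x\phi_z'(x)=(x/z+z/x-2)^{-1}$. With $c_0,c_1$ from (8), it follows that

$$\Theta:=\lim_{Z\to\infty}\sigma_1xf'(x)=y-\frac{c_0}{y+2}+\frac{c_1\sigma_1}{\sigma_m}\sum_{j=1}^m\frac1{x/z_j+z_j/x-2}.$$

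The numbers $\log(x/z_j)$ are distinct odd multiples of $\ell$, and $e^t+e^{-t}-2\ge t^2$. So the sum is at most $\pi^2/(4\ell^2)$.

Put $U=y_m-y$ and $V=y_m-a=\sigma_{m-1}\sigma_1$. Using $y_1>2$, (7), (8) and $\kappa(y)\ge\kappa(y_m)$, we get

$$y-\frac{c_0}{y+2}\le\Gamma_\infty(y)+\frac{c_1}U\le\kappa(y_m)\,\frac{V^2-(U-V)^2}U=\kappa(y_m)(2V-U).$$

Moreover,

$$\frac{c_1\sigma_1}{\sigma_m}\cdot\frac{\pi^2}{4\ell^2}=\kappa(y_m)\,V\,\frac{\sigma_{m-1}}{\sigma_m}\,\pi^2\Big(\frac{\sinh\ell}\ell\Big)^2<10\,\kappa(y_m)V.$$

Thus $\Theta<\kappa(y_m)(12V-U)$.

For our range of $i$, we have $U\ge y_m-y_{m-50}=\sigma_{m-25}\sigma_{25}$. Since $m\ge50$,

$$\frac{\sigma_{m-1}}{\sigma_{m-25}}\le\frac{\sigma_m}{\sigma_{m-25}}=\cosh25\ell+\sinh25\ell\,\coth\big((m-25)\ell\big)\le2\cosh25\ell.$$

As $\tanh(25\ell)/\sinh\ell$ decreases in $\ell$, this yields

$$\frac UV\ge\frac{\tanh25\ell}{2\sinh\ell}\ge\frac{\tanh0.25}{2\sinh0.01}>12.2.$$

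So $\Theta<0$, and Lemma 4.1(c) gives the two simple zeros for large $Z$.

For $x>0$ and every $j$, we have $f'\ge(c_1/\sigma_m)\phi_{z_j}'-c_0/\sigma_1$. The zeros therefore stay away from the poles as $Z\to\infty$. The last claim now follows from (3) and (4). ∎

*Proof of Theorem 2.1.* Fix a large $Z$ and put $H(k)=A(Zk^2/\sigma_1)$. By Lemma 4.2, all candidates of $H$ lie on the imaginary axis.

By Lemmas 4.1(b) and 4.3, $H$ has $2(m-49)=2(n-53)$ nondegenerate ZGV points. They are distinct, since the parameter is recovered as $x=s/\mu$. Their wavenumbers satisfy

$$k_*^2=\sigma_1xf(x)/Z=x+O(1/Z),\qquad p^{1-m}<x<p^{m-1}.$$

The leading coefficient of $H$ has size $n-1$ and exactly one nonpositive eigenvalue. Lemma 3.1 with $K=\{k:|\operatorname{Re}k|\ge\varepsilon,\ |k|\le1/\varepsilon\}$ gives the required problem. The interval containing the $k_*$ does not depend on $\varepsilon$, so letting $\varepsilon\to0$ proves $\rho_n(\delta)=1$. ∎

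## 5 Nonreal and random relative distances

Fix a ZGV point of a Hermitian problem. After scaling $k$, we may assume $k_*=1$. Since $\Phi(\bar k,\bar k')=\overline{\Phi(k,k')}$, we may also assume $\operatorname{Im}\delta>0$. Put

$$\eta=|\delta|,\qquad\gamma=\operatorname{Im}\delta/|\delta|.$$

We show that near most real points, two wavenumbers with a common frequency lie on the same side of the real axis. A ZGV point forces a pair that does not. A subharmonic function then converts this difference into a nearby candidate.

### 5.1 Good wavenumbers

**Lemma 5.1.** *There are an absolute constant $C_1\ge400$ and a set $\Sigma\subset\mathbb C$ of at most $4n^2$ points with the following property. Let $x\in\mathbb R$ satisfy $\operatorname{dist}(x,\Sigma)\ge C_1n\eta$. If $k,k'\in\mathbb D(x,50\eta)$ and $\Phi(k,k')=0$, then*

$$\operatorname{sign}\operatorname{Im}k=\operatorname{sign}\operatorname{Im}k'\in\{-1,0,1\}.$$

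*Proof.* Let $F(k,\mu)$ be the square-free part of $\det(\mu I-H(k))$, monic in $\mu$, with roots $\mu_i(k)$. For fixed $\mu$, this determinant has degree exactly $2n$ in $k$. So each branch takes each value at most $2n$ times, and no branch is constant.

Consider the polynomials $\prod_iF_\mu(k,\mu_i(k))$ and $\prod_iF_k(k,\mu_i(k))$. The first is nonzero because $F$ is square-free. The second is nonzero because $F_k=-\mu_i'F_\mu$ along a branch. Since $\mu_i(k)=O(|k|^2)$, each factor is $O(|k|^{2n})$, and both degrees are at most $2n^2$. Let $\Sigma$ be the set of their zeros.

On $\mathbb D(x,C_1n\eta)$, the branches are holomorphic, never meet, have no critical points, and are real on the real axis. Lemma 3.2 gives $|\mu_i''/\mu_i'|\le C/(C_1\eta)$ on the concentric disc of half the radius. For a large enough $C_1$, integration gives

$$\big|\mu_i'(z)/\mu_i'(x)-1\big|\le\tfrac12,\qquad z\in\mathbb D(x,200\eta). \tag{9}$$

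Integrating vertically from the real axis shows that $\operatorname{Im}\mu_i(z)$ has the sign of $\mu_i'(x)\operatorname{Im}z$ on this disc.

Now let $\mu_i(k)=\mu_j(k')$. It suffices to show that $\mu_i'(x)$ and $\mu_j'(x)$ have the same sign. Suppose they do not, and put $S=|\mu_i'(x)|+|\mu_j'(x)|$. By (9), we have $|\mu_i(x)-\mu_j(x)|\le75\eta S$, while $|\mu_i'-\mu_j'|\ge S/2$ on $(x-200\eta,x+200\eta)$. The two branches then meet within $150\eta$ of $x$, a contradiction. ∎

We call a real $x$ *good* if $\operatorname{dist}(x,\Sigma)\ge C_1n\eta$. The remaining real points form a set of measure at most

$$\Lambda=8C_1n^3\eta.$$

**Lemma 5.2.** *If $\Lambda\le1/200$, there are $k_0\in\mathbb C$ and $\theta\in(\eta/2,\eta]$ with $|k_0-1|\le3\Lambda$ and $\Phi(k_0,e^{\mathrm i\theta}k_0)=0$.*

*Proof.* Choose good points $x_-\in[1-2\Lambda,1)$ and $x_+\in(1,1+2\Lambda]$. Consider the compact set

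$$\mathcal T=\big\{(x,\alpha,\beta):\ x_-\le x\le x_+,\ \ \alpha,\beta\ge0,\ \ \alpha+\beta\le\eta,\ \ \Phi(xe^{-\mathrm i\beta},xe^{\mathrm i\alpha})=0\big\}.$$

If $H(k)$ has a real eigenvalue, then $H(\bar k)=H(k)^{\mathrm H}$ has it too. The branch through the ZGV point is nonconstant and has a critical point at $1$. It therefore takes real values at nonreal points arbitrarily close to $1$. So $\mathcal T$ contains a point with $\alpha=\beta>0$.

Take a point of $\mathcal T$ that maximizes $\theta=\alpha+\beta$. Then $\theta>0$, and Lemma 5.1 gives $x_-<x<x_+$. Suppose that $\theta\le\eta/2$.

If $\alpha=0$ or $\beta=0$, one of the two matrices is Hermitian, and the common eigenvalue is real. Then $(x,\theta,\theta)\in\mathcal T$, contradicting maximality.

If $\alpha,\beta>0$, note that $xe^{-\mathrm i\beta}$ is a root of the nonzero polynomial $k\mapsto\Phi(k,e^{\mathrm i\theta}k)$. After a slight increase of $\theta$, there is still a root nearby. This again contradicts maximality.

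Hence $\theta>\eta/2$, and $k_0=xe^{-\mathrm i\beta}$ has the required properties. ∎

### 5.2 The uniform bound

*Proof of Theorem 2.2.* Put $2r=\operatorname{err}(1,\delta)\le1$. If $r<100\Lambda$, we are done. So let $r\ge100\Lambda$, which implies $\Lambda\le1/200$.

For $k\in\mathbb D(1,2r)$, the polynomial $\varrho\mapsto\Phi(k,\varrho k)$ has $N$ roots $\varrho_1,\dots,\varrho_N$, none of which equals $\zeta$. Define

$$\beta_i=\frac{\varrho_i-\bar\zeta}{\varrho_i-\zeta},\qquad u(k)=\max_i\log|\beta_i|.$$

The $\beta_i$ are the roots of

$$\frac{(\beta-1)^N}{\Phi(k,\zeta k)}\,\Phi\Big(k,\frac{\beta\zeta-\bar\zeta}{\beta-1}\,k\Big)=\sum_{j=0}^N\frac{P_j(k)}{P_0(k)}\,\beta^{N-j}, \tag{10}$$

where $P_0(k)=\Phi(k,\zeta k)$ and all $P_j$ are polynomials of degree at most $N$.

Since $\varrho=1$ is always a root, $u$ is nonnegative and continuous. By Vesentini's theorem [9, Section 6.4], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Applied to the companion matrix of (10), this shows that $u$ is subharmonic on $\mathbb D(1,2r)$. We need three estimates.

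*Good points.* Let $x\in[1-r,1+r]$ be good. By Lemma 5.1, a root with $|\varrho_ix-x|<50\eta$ is real, so $|\beta_i|=1$. Any other root satisfies $|\varrho_i-\zeta|\ge32\eta$, because $x\le3/2$. As $|\zeta-\bar\zeta|=2\gamma\eta$, we obtain

$$u(x)\le\gamma/16. \tag{11}$$

*The point $k_0$.* At the point from Lemma 5.2, one root is $e^{\mathrm i\theta}$. We have $\sin\theta\ge\eta/3$ and $|e^{\mathrm i\theta}-\zeta|\le2\eta$. Therefore

$$u(k_0)\ge\frac12\log\Big(1+\frac{4\gamma\eta\sin\theta}{|e^{\mathrm i\theta}-\zeta|^2}\Big)\ge\frac12\log\Big(1+\frac\gamma3\Big)\ge\frac\gamma8. \tag{12}$$

*The disc $\overline{\mathbb D}(1,r)$.* Since $P_0$ has no zeros in $\mathbb D(1,2r)$, we have $2^{-N}\le|P_0(k)/P_0(1)|\le2^N$ on $\overline{\mathbb D}(1,r)$. At good points of $[1-r,1+r]$, (11) gives $|\beta_i|\le2$, and so $|P_j|\le6^N|P_0(1)|$.

These good points have measure at least $r$. They thus include $N+1$ points with mutual distances at least $r/(2N)$. On $\overline{\mathbb D}(1,r)$, the moduli of the corresponding Lagrange polynomials sum to at most

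$$\sum_{i=0}^N\frac{(4N)^N}{i!\,(N-i)!}=\frac{(8N)^N}{N!}\le(8e)^N.$$

Hence all coefficients in (10) are at most $(96e)^N$ in modulus. Cauchy's bound for the roots gives $u\le7N$ on $\overline{\mathbb D}(1,r)$.

By (11), Lemma 3.3 applies to $\varphi(z)=\max\{u(1+z)-\gamma/16,\,0\}$ with $Q=7N$. Together with (12), it gives $\gamma/16\le CN\Lambda/r$. This means $r\le Cn^5\eta/\gamma$. ∎

### 5.3 A random real distance

*Proof of Corollary 2.3.* We use the classical length–area argument. Let $k_*=1$. We may assume $t<1$. Put $h=4C_0n^5\delta_0^2/t$. If $h>\delta_0$, the claim is trivial, so let $h\le\delta_0$.

Let $\mathcal B$ be the set of $\delta\in(0,\delta_0]$ with $\operatorname{err}(1,\delta)>t$. For $\delta\in\mathcal B$, Theorem 2.2 gives a candidate for $\delta+\mathrm ih$ in $\overline{\mathbb D}(1,t/2)$. Follow it continuously along $\delta+\mathrm i\tau$ as $\tau$ decreases to $0$. This is possible because the degree stays equal to $N$ for $\tau>0$. The candidate must leave $\mathbb D(1,t)$, since otherwise a limit point would be a candidate for $\delta$ within distance $t$ of $1$.

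Apart from finitely many parameter values, the distinct candidates are locally holomorphic functions $k_i$ of the parameter. Let $\Psi=\sum|k_i'|^2$, summed over those in $\mathbb D(1,t)$. The path above has length at least $t/2$ in this disc, so the Cauchy–Schwarz inequality gives

$$\int_0^h\Psi(\delta+\mathrm i\tau)\,d\tau\ge\frac{t^2}{4h},\qquad\delta\in\mathcal B.$$

Each $k\ne0$ is a candidate for at most $N$ parameter values. By the area formula, the integral of $\Psi$ over $(0,\delta_0]\times(0,h]$ is at most $N\pi t^2$. Hence $|\mathcal B|\le4\pi Nh$, and $|\mathcal B|/\delta_0\le32\pi C_0n^7\delta_0/t$. ∎

## 6 Dependence on the matrix size

*Proof of Theorem 2.4.* We first find a polynomial whose critical point is far from all solutions of $f(\zeta^2s)=f(s)$. We then realize an approximation of it as a dispersion curve.

Put $h=2\log(1+\delta)$ and $\nu=2\pi\mathrm i/h$. Then $|\nu|\le4/|\delta|$ and $|\operatorname{Im}h|\ge\gamma_0|h|/2$. The entire function

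$$g(t)=e^{\nu t}-\nu\int_0^te^{\nu(t-\tau)+\bar\nu\tau}\,d\tau$$

solves $g''-2(\operatorname{Re}\nu)g'+|\nu|^2g=0$ with $g(0)=1$ and $g'(0)=0$. So it is real on the real axis, and $g''(0)\ne0$. It also satisfies $|g(t)|\le e^{2|\nu t|}$. Since $e^{\nu h}=1$,

$$g(t+h)-g(t)=-2\pi\mathrm i\,e^{\bar\nu t}\int_0^1e^{-2\pi\mathrm i(1+h/\bar h)\tau}\,d\tau.$$

The last integral depends only on $h/\bar h$ and vanishes only for real $h$. By compactness, there is a $c(\gamma_0)>0$ with

$$|g(t+h)-g(t)|\ge c(\gamma_0)\,e^{-|\nu t|}. \tag{13}$$

Let $d=\lfloor n/2\rfloor-1$ and $r=\min\{1/8,\ d|\delta|/100\}$. Let $f$ be the Taylor polynomial of degree $d$ of $g(\log s)$ at $s=1$. For $|s-1|\le4r$, we have $|\log s|\le2|s-1|$, and so $|g(\log s)|\le e^{0.64d}$. Cauchy's estimates give

$$|f(s)-g(\log s)|\le e^{0.64d}\,4^{-d},\qquad|s-1|\le r.$$

If $d\ge500$ and $|s-1|\le r/2$, then $|\zeta^2s-1|\le r$. For such $s$, the right side of (13) at $t=\log s$ is at least $c(\gamma_0)e^{-0.04d}$. Since $e^{0.68}<4$, for $n\ge n_0(\gamma_0)$ we obtain

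$$f'(1)=0\ne f''(1),\qquad f(\zeta^2s)\ne f(s)\quad\text{for }|s-1|\le r/2. \tag{14}$$

For sufficiently large distinct $b_1,\dots,b_d\ge10$, the real rational function

$$\tilde f(s)=\frac{f(s)}{\prod_j(1+s/b_j)}=a_0+\sum_{j=1}^d\frac{a_j}{1+s/b_j}$$

also satisfies (14), except that its critical point moves arbitrarily little.

Choose $\alpha_j=\pm4^j$ with $\alpha_ja_j\le0$. For $\epsilon>0$, form the real symmetric arrowhead pencil with diagonal

$$\epsilon a_0,\quad\alpha_1(1+s/b_1),\quad\dots,\quad\alpha_d(1+s/b_d)$$

and with off-diagonal entries $\sqrt{-\epsilon\alpha_ja_j}$ in the first row and column.

As $\epsilon\to0$, a Schur complement shows that one eigenvalue is $\epsilon\tilde f(s)+O(\epsilon^2)$, uniformly for $|s|\le2$. The other eigenvalues tend to $\alpha_j(1+s/b_j)$. These limits lie in disjoint closed discs that avoid $0$, and each takes different values at $s$ and $\zeta^2s$ for $s\ne0$.

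Now set $s=k^2$ and take $\epsilon$ small. We obtain a problem of size $d+1$ with no candidate in $\overline{\mathbb D}(1,r/5)$ and with a nondegenerate ZGV point arbitrarily close to $k=1$. Since $n\ge2(d+1)$, Lemma 3.1 gives $\rho_n(\delta)\ge r/5$. The claim follows from $d\ge n/3$. ∎

## 7 Possible generalizations

The algorithm of [7] also accepts non-Hermitian matrices. Theorem 2.2 does not extend to all such problems.

**Example 7.1.** Take $M=I$, $L_1=0$ and

$$H(k)=\begin{bmatrix}k^2&1\\\epsilon(k^2-1)&k^2\end{bmatrix},\qquad0<\epsilon<1.$$

The branch $\mu=k^2-\sqrt{\epsilon(k^2-1)}$ has a nondegenerate ZGV point at $k_*^2=1+\epsilon/4$. As $\epsilon\to0$, the polynomial $\Phi(k,\zeta k)$ tends to $(1-\zeta^2)^4k^8$, which has full degree. So all candidates tend to $0$, for real and nonreal $\delta$ alike.

A factor that grows as $\delta$ approaches the real axis is also necessary in Theorem 2.2. Property 2 in Theorem 2.1 persists under small changes of $\delta$. Hence $\rho_n(\delta+\mathrm i\tau)\to1$ as $\tau\to0$, for $0<\delta\le10^{-2}$ and $n\ge54$.

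We have not determined the sharp power of $n$ in Theorem 2.2, which lies between $1$ and $5$, or the smallest size in Theorem 2.1. Our examples have the algebraic structure of waveguide matrices, but we do not claim that they arise from a particular elastic body.

## 8 Conclusion

For $n\ge54$, no prescribed real relative distance in $(0,10^{-2}]$ locates all ZGV wavenumbers with any relative error below one that is uniform over waveguide problems. This limits every method that takes its starting values from the pencil, including the scanning algorithm of [7].

The reduction to a Sylvester equation in [7] is algebraic and remains valid for complex $\delta$. For each fixed nonreal direction and each sufficiently large fixed $n$, the worst-case error is then of exact order $|\delta|$ as $\delta\to0$. To keep the guaranteed error small, $|\delta|$ must decrease at least like $1/n$.

These bounds concern wavenumbers in exact arithmetic. They do not address the frequency attached to a candidate, rounding errors, or the convergence of the subsequent Gauss–Newton iteration. The upper bounds are also too large to serve as a practical rule for choosing $\delta$.

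## Appendix A: Proofs of the lemmas from function theory

Both proofs maximize a function weighted by the distance to the boundary, as in the standard proof of Bloch's theorem. We use that theorem in the following form: if $\psi$ is holomorphic on $\mathbb D(0,R)$, its image contains a disc of radius $c_BR|\psi'(0)|$, where $c_B>0$ is absolute.

*Proof of Lemma 3.2.* We may assume $x=0$ and $R=2$. Put $g=f''/f'$, and assume $g(0)\ne0$. Let $z_0$ maximize $(1-|z|)|g(z)|$ on the closed unit disc, and call the maximum $2T$. Then $|g(0)|\le2T$. It suffices to show $T\le CP$, and we may assume $T\ge30$.

After the substitution $z\mapsto z_0+z/g(z_0)$, we have $g(0)=1$ and $|g|\le2$ on $\mathbb D(0,T)$. Cauchy's estimate gives $|g'|\le4/T$ on $\mathbb D(0,T/2)$. Hence $|g-1|\le1/4$ on $\mathbb D(0,T/16)$.

Let $z_1=-T/20$ and $z\in\mathbb D(0,T/100)$. The unit direction $\xi$ of the segment from $z_1$ to $z$ has $\operatorname{Re}\xi>0.97$. Along this segment, $\log|f'|$ therefore increases at the rate $\operatorname{Re}(\xi g)\ge1/2$. So the integral of $|f'|$ over the segment is at most $2|f'(z)|$.

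Integrate the identity $f'=(f'/g)'+f'g'/g^2$ along the segment. With $c=f(z_1)-f'(z_1)/g(z_1)$, we get

$$\Big|f(z)-c-\frac{f'(z)}{g(z)}\Big|\le\frac{15}T\,|f'(z)|\le\frac12|f'(z)|.$$

Thus $0<|f-c|\le2|f'|$ on $\mathbb D(0,T/100)$. The function $\log(f-c)$ is holomorphic there, and its derivative has modulus at least $1/2$. Its image contains a disc of radius $c_BT/200$.

If this radius exceeded $\pi P$, the disc would contain $P+1$ points that differ by multiples of $2\pi\mathrm i$. Then $f$ would take some value $P+1$ times. Hence $T\le200\pi P/c_B$. ∎

*Proof of Lemma 3.3.* Let $E=\{x\in(-r,r):\varphi(x)>0\}$, which is open. For nonreal $z$, let $\chi(z)$ be the Poisson integral of the indicator function of $E$ in the half-plane containing $z$. Then $0\le\chi\le1$, and the integral of $\chi$ over each horizontal line is at most $\Lambda$.

Let $x_0$ be real, let $\mathbb D(x_0,t)\subset\mathbb D(0,r)$, and suppose $\varphi\le A$ on $[x_0-t,x_0+t]$. In either half of $\mathbb D(x_0,t)$, the harmonic measure of the semicircle is at most $C|\operatorname{Im}z|/t$ for $|z-x_0|<t/2$. This follows from odd reflection and the gradient estimate for bounded harmonic functions. The maximum principle gives

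$$\varphi(z)\le A\chi(z)+CQ\,\frac{|\operatorname{Im}z|}t,\qquad z\in\mathbb D(x_0,t/2)\setminus\mathbb R. \tag{15}$$

Now let $x_0$ maximize $(r-|x|)\varphi(x)$ on $[-r,r]$, call the maximum $S$, and put $t=(r-|x_0|)/2$. If $t\le4\Lambda$, then $S\le8Q\Lambda$.

Otherwise, (15) holds with $A=2\varphi(x_0)$, and we average it over $\mathbb D(x_0,2\Lambda)$. The mean of $\chi$ over this disc is at most $1/\pi$. By subharmonicity,

$$\varphi(x_0)\le\frac2\pi\,\varphi(x_0)+\frac{CQ\Lambda}t.$$

In both cases $S=2t\varphi(x_0)\le CQ\Lambda$, so $\varphi\le CQ\Lambda/r$ on $[-r/2,r/2]$. Applying (15) once more, with $x_0=0$ and $t=r/2$, proves the claim. ∎
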